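\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Clique Recovery\\[1mm] by Radon Basis Pursuit}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Radon basis pursuit reconstructs weighted $k$-cliques in a network from measurements on sets of $j$ nodes. Jiang, Yao, Liu and Guibas proved that its \emph{irrepresentable condition} holds whenever any two of the cliques share at most $j-2$ nodes, and that this threshold is sharp. We obtain their bounds from a single packing inequality, applied at two consecutive sizes, and their sharpness statements from one formula. We also shorten the proofs of the accompanying theorems on exact recovery, stable recovery and cliques of mixed sizes. The shorter arguments give a noise bound for any number of cliques, and allow cliques of mixed sizes to overlap when $j\ge4$.
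\end{abstract}

\section{Introduction}

Network data often record the interactions of two or three individuals, although these interactions are produced by larger groups. \citet{JYLG11} model such data as a sparse combination of cliques, and recover the cliques by $\ell_1$ minimization over a dictionary built from the discrete Radon transform \citep{D88}; see also \citet{JYLG12}. Their analysis rests on the irrepresentable condition, which in the form they use is the exact recovery condition of \citet{T04}. Their main theorem \citep[Section 5.3]{JYLG11} determines how much the cliques may overlap if this condition is to be guaranteed.

The only earlier proof that we know is theirs. It first bounds the relevant matrix norm by $1$ through a count of $j$-sets. A second argument excludes equality: it separates cases, relabels the nodes, constructs a particular $j$-set, and shows by contradiction that no clique contains it. Sharpness is checked on two examples, one of them by inverting a Gram matrix. Exact recovery, stable recovery and mixed sizes each have a further argument.

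We keep their first count and observe that it also does the work of the second argument. Counting $(j-1)$-sets in place of $j$-sets gives the strict inequality in one line, with an explicit gap. Counting $\lfloor j/2\rfloor$-sets handles mixed sizes. A symmetric version of their examples settles both sharpness claims without computing an inverse, and one matrix identity gives exact and stable recovery together.

The tools are classical. The count is the usual packing bound of design theory. A similar comparison of two consecutive sizes is used by \citet[Theorem 4.8]{MNRV10} to count bases of sparse paving matroids. The recovery step is the standard null space argument \citep[Chapter 4]{FR13}, and its connection with Tropp's condition is known \citep[see][Section 5]{LST10}. None of our proofs relies on a cited result.

Section \ref{sec:idea} gives the counting inequality, and Section \ref{sec:radon} sets up the recovery problem. Section \ref{sec:equal} proves the main theorem, and the rest of Section \ref{sec:theory} treats noise and mixed sizes. Conclusions are in Section \ref{sec:end}.

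\section{Main Idea}\label{sec:idea}

An $i$-set is a set of $i$ nodes from $V=\{1,\ldots,n\}$. A family $T$ of sets has \emph{overlaps at most $r$} if any two distinct members share at most $r$ nodes. We put $\binom mi=0$ for $m<i$.

Fix a set $\tau\subseteq V$. For $\sigma\subseteq V$ and $0\le i\le|\tau|$, let
\[
p_i(\sigma)=\binom{|\sigma\cap\tau|}{i}\Big/\binom{|\tau|}{i}
\]
be the fraction of the $i$-subsets of $\tau$ that lie in $\sigma$. If $T$ has overlaps at most $r$, a set of more than $r$ nodes lies in at most one member of $T$. Hence
\begin{equation}\label{eq:pack}
\sum_{\sigma\in T}p_i(\sigma)\le1\qquad(r<i\le|\tau|).
\end{equation}
The identity $i\binom mi=(m-i+1)\binom m{i-1}$ also gives
\begin{equation}\label{eq:step}
p_i(\sigma)=\frac{|\sigma\cap\tau|-i+1}{|\tau|-i+1}\;p_{i-1}(\sigma)\qquad(1\le i\le|\tau|).
\end{equation}
The quantity to be bounded will be $\sum_\sigma p_j(\sigma)$. When $r\le j-2$, inequality \eqref{eq:pack} already holds at size $j-1$, and the step \eqref{eq:step} to size $j$ multiplies each term by a factor less than $1$.

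\section{Radon Basis Pursuit}\label{sec:radon}

Fix $2\le j<k<n$. For a clique $\sigma\subseteq V$ with at least $j$ nodes, let $A_\sigma$ be the vector indexed by $j$-sets that equals $\binom{|\sigma|}j^{-1/2}$ on the subsets of $\sigma$ and $0$ elsewhere. Then
\begin{equation}\label{eq:inner}
\langle A_\sigma,A_\tau\rangle=\binom{|\sigma\cap\tau|}{j}\Big/\sqrt{\binom{|\sigma|}{j}\binom{|\tau|}{j}}.
\end{equation}
The Radon dictionary $A=R^{j,k}$ has one column $A_\sigma$ for each $k$-set $\sigma$. One observes $b=Ax_0+z$, where $x_0\ne0$ holds the clique weights and $z$ is noise, and solves one of the programs
\begin{align*}
(\mathcal P_1)&\qquad\min\|x\|_1\quad\text{s.t.}\quad Ax=b,\\
(\mathcal P_{1,\delta})&\qquad\min\|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_\infty\le\delta.
\end{align*}

Let $T=\mathrm{supp}(x_0)$, and let $A_T$ and $A_{T^c}$ consist of the columns inside and outside $T$. For a matrix, $*$ denotes the transpose, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_1$ the largest absolute column sum.

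\medskip\noindent
\textbf{Irrepresentable Condition (IRR).} The Gram matrix $A_T^*A_T$ is invertible, and $\alpha(T)<1$, where
\[
\alpha(T)=\|A_{T^c}^*A_T(A_T^*A_T)^{-1}\|_\infty
=\max_{\tau\in T^c}\|(A_T^*A_T)^{-1}A_T^*A_\tau\|_1.
\]

\section{Mathematical Theory}\label{sec:theory}

\subsection{Detecting Cliques of Equal Size}\label{sec:equal}

Let $A=R^{j,k}$. The main theorem and its three-part refinement are both due to \citet{JYLG11}. Only the explicit constant in part 1 has been added.

\begin{theorem}\label{thm:main}
If $T$ has overlaps at most $j-2$, then IRR holds.
\end{theorem}

\begin{lemma}\label{lem:main}
Let $T$ have overlaps at most $r$.
\begin{enumerate}
\item For $r\le j-2$, we have $\alpha(T)\le\dfrac{k-j}{k-j+1}<1$.
\item For $r=j-1$, we have $\alpha(T)\le1$, with equality for some $T$ when $n$ is large.
\item For $r=j$, we have $\alpha(T)>1$ for some $T$ when $n$ is large.
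\end{enumerate}
\end{lemma}

Part 1 contains Theorem \ref{thm:main}. Parts 2 and 3 show that its threshold cannot be raised for any $j$ and $k$.

\begin{proof}
\emph{The upper bounds.} Let $r\le j-1$. By \eqref{eq:inner}, we have $A_T^*A_T=I$ and $\langle A_\sigma,A_\tau\rangle=p_j(\sigma)$. So $\alpha(T)$ is the maximum of $\sum_{\sigma\in T}p_j(\sigma)$ over $\tau\in T^c$, which is at most $1$ by \eqref{eq:pack}. If $r\le j-2$, then \eqref{eq:step}, the bound $|\sigma\cap\tau|\le k-1$, and \eqref{eq:pack} give
\[
\sum_{\sigma\in T}p_j(\sigma)\;\le\;\frac{k-j}{k-j+1}\sum_{\sigma\in T}p_{j-1}(\sigma)\;\le\;\frac{k-j}{k-j+1}.
\]

\emph{The examples.} Fix a $k$-set $\tau$, let $L=\binom kj>1$, and let $d\in\{1,2\}$. Extend each $j$-subset of $\tau$ to a $k$-set in $d$ ways, using new nodes outside $\tau$ every time. Let $T$ consist of these $dL$ cliques. Its largest overlap is $j-1$ for $d=1$, and $j$ for $d=2$.

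The nonzero entries in each row of $A_T^*A_T$ are a diagonal $1$ and $d-1$ entries $1/L$, so this matrix is strictly diagonally dominant and hence invertible. Every entry of $A_T^*A_\tau$ is $1/L$. The solution of $A_T^*A_Tv=A_T^*A_\tau$ is therefore the constant vector with entries $1/(L+d-1)$, and
\[
\alpha(T)\ge\|v\|_1=\frac{dL}{L+d-1}.
\]
The right side equals $1$ for $d=1$ and exceeds $1$ for $d=2$.
\end{proof}

This completes the proof of the main theorem. A few more lines determine $\alpha(T)$ exactly. We use this value only for the constant in Corollary \ref{cor:stable}.

\begin{proposition}\label{prop:exact}
If $T$ is nonempty and has overlaps at most $j-2$, then $\alpha(T)=1-j/k$.
\end{proposition}

\begin{proof}
Call a set \emph{free} if no member of $T$ contains it. A free $i$-set with $i>j$ has at most one $(i-1)$-subset that is not free. Indeed, two such subsets would share $i-2\ge j-1$ nodes, so they would lie in the same member of $T$, and so would their union.

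Any $\tau\in T^c$ is free. Delete its nodes one at a time, uniformly at random, until $j$ remain. The result is a uniform $j$-subset of $\tau$, and the probability that it is free is
\[
1-\sum_{\sigma\in T}p_j(\sigma)\;\ge\;\prod_{i=j+1}^k\frac{i-1}{i}\;=\;\frac jk.
\]
For equality, choose $\sigma\in T$ and a $k$-set $\tau$ with $|\sigma\cap\tau|=k-1$. The overlap condition forces $\tau\in T^c$, and $p_j(\sigma)=1-j/k$.
\end{proof}

\begin{remark}
The count behind Proposition \ref{prop:exact} is known in matroid theory. The free $j$-subsets of $\tau$ are the bases of a paving matroid of rank $j$ on $k$ elements. Such a matroid has at least $\binom{k-1}{j-1}$ bases, as follows from \citet[Proposition 3.1]{MNRV10}.
\end{remark}

\subsection{Exact and Stable Recovery Theorems}

The next theorem passes from IRR to recovery, with or without noise. It holds for an arbitrary dictionary $A$.

\begin{theorem}\label{thm:stable}
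Suppose that IRR holds, with $\alpha(T)\le\alpha<1$, and that $\|z\|_\infty\le\epsilon\le\delta$. Put $s=|T|$ and $W=A_T(A_T^*A_T)^{-1}$. Then every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies
\begin{equation}\label{eq:stable}
\|\hat x-x_0\|_1\le\frac{2s(\epsilon+\delta)}{1-\alpha}\,\|W\|_1.
\end{equation}
In particular, when $z=0$, the only solution of $\mathcal P_1$ is $x_0$.
\end{theorem}

\begin{proof}
Let $h=\hat x-x_0$, so that $\|Ah\|_\infty\le\epsilon+\delta$. Since $x_0$ is feasible,
\[
\|x_0\|_1\ge\|x_0+h\|_1\ge\|x_0\|_1-\|h_T\|_1+\|h_{T^c}\|_1,
\]
and so $\|h_{T^c}\|_1\le\|h_T\|_1$. Since $W^*A_T=I$,
\[
h_T=W^*Ah-W^*A_{T^c}h_{T^c}.
\]
The first term has $s$ entries, each of absolute value at most $(\epsilon+\delta)\|W\|_1$. The second has $\ell_1$ norm at most $\alpha\|h_{T^c}\|_1\le\alpha\|h_T\|_1$. Thus $(1-\alpha)\|h_T\|_1\le s(\epsilon+\delta)\|W\|_1$, and $\|h\|_1\le2\|h_T\|_1$ gives \eqref{eq:stable}. For the last claim take $\epsilon=\delta=0$.
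\end{proof}

The bound of \citet[Section 5.4]{JYLG11} has $1-\alpha s$ in place of $1-\alpha$. It is finite only for $\alpha<1/s$, and in that range it follows from \eqref{eq:stable}. The hypothesis $\epsilon\le\delta$ is implicit in their proof, which uses $\|\hat x\|_1\le\|x_0\|_1$.

\begin{corollary}\label{cor:stable}
Let $A=R^{j,k}$, let $T$ consist of $s$ cliques with overlaps at most $j-2$, and let $\|z\|_\infty\le\epsilon\le\delta$. Then every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies
\[
\|\hat x-x_0\|_1\le2s(\epsilon+\delta)\,\frac kj\sqrt{\binom kj}.
\]
\end{corollary}

\begin{proof}
Here $W=A_T$, so $\|W\|_1=\binom kj^{1/2}$. By Proposition \ref{prop:exact}, we may take $\alpha=1-j/k$ in \eqref{eq:stable}.
\end{proof}

This implies the corresponding corollary of \citet{JYLG11}, which requires $k=j+1$ and $s<j+1$.

\subsection{Identifying Cliques with Mixed Sizes}

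Now let $A$ have a column $A_\sigma$ for each member of an arbitrary family of distinct cliques, all with at least $j$ nodes. \citet[Section 5.5]{JYLG11} prove recovery when the cliques in $T$ are disjoint. The following theorem includes that case for every $j\ge2$.

\begin{theorem}\label{thm:mixed}
If $T$ has overlaps at most $\lfloor j/2\rfloor-1$, then IRR holds. Hence the exact and stable recovery guarantees of Theorem \ref{thm:stable} apply.
\end{theorem}

\begin{proof}
Again $A_T^*A_T=I$, so we must show that $\sum_{\sigma\in T}\langle A_\sigma,A_\tau\rangle<1$ for each $\tau\in T^c$. Put $t=\lfloor j/2\rfloor$. A nonzero term has $m=|\sigma\cap\tau|\ge j$. For such a term we claim that
\[
\langle A_\sigma,A_\tau\rangle^2\;\le\;p_j(\sigma)\;\le\;p_t(\sigma)^2.
\]
The first inequality follows from \eqref{eq:inner} and $m\le|\sigma|$. It is strict unless $\sigma\subseteq\tau$. For the second, \eqref{eq:step} writes $p_j(\sigma)$ as the product of the $j\ge2t$ factors $(m-i)/(|\tau|-i)$, $0\le i<j$. These lie in $(0,1]$ and are nonincreasing, and the first $t$ have product $p_t(\sigma)$. Unless $\tau\subseteq\sigma$, they decrease strictly and the inequality is strict.

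Since $\sigma\ne\tau$, every nonzero term is therefore less than $p_t(\sigma)$. Inequality \eqref{eq:pack} with $i=t$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:end}

The overlap theorem of Jiang, Yao, Liu and Guibas follows from the packing inequality \eqref{eq:pack}. At size $j$ this inequality bounds the irrepresentable constant by $1$, at size $j-1$ it makes the bound strict, and at size $\lfloor j/2\rfloor$ it covers cliques of mixed sizes. In the last two cases, one null space argument then gives both exact and stable recovery, however many cliques are present.

\end{document}
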